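# Offline Users Are Not Free in Linear Hotplug Caching with Binary Linear Function Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hotplug coded caching, $K$ users fill their caches and an unknown set of $K'$ of them later sends demands. In every case solved so far with coded placement, the optimal load does not depend on $K$. This paper shows that it can depend on $K$ when the demands are binary linear combinations of the files and either the placement or the delivery is linear. For three active users and two files, such schemes meet the cut-set bound exactly up to memory $1/3$ if $K=3$, exactly up to $2/7$ if $K=4$, and at most up to $5/18$ if $K\ge5$. Under linear placement, this memory threshold is also determined for any number of files $N\ge 2$ and $K'>N$, except for binary demands with $K>K'=N+1$. With demand privacy against colluding users and $K'\ge2$, the linear-placement threshold is $1/(K'(N-1)+1)$ for every $K$ and every field.

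## I. Introduction

Coded caching, due to Maddah-Ali and Niesen [1], reduces the load on a shared link by designing the users' caches so that one transmission serves several demands. Wan *et al.* [2] extended it to Scalar Linear Function Retrieval (SLFR), where a user asks for a linear combination of the files. For single file retrieval with at least as many users as files, coded placement meets the cut-set bound at small memory [3]. Extending coded placement results to SLFR is listed as open in [4].

Ma and Tuninetti introduced the *hotplug* model [5], in which only $K'$ of the $K$ users are active during delivery. In [6] they studied it with SLFR demands and privacy, and compared their schemes with a server that has the *foresight* to know the active set at placement time. Whether foresight can lower the optimal load was left open in [5], [7], and was recently posed again by Tuninetti [8] for single file retrieval.

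Foresight does help if the placement must be uncoded [8]. Linear coding, however, has removed the loss in every solved case. Reed–Solomon codes carry every row-wise scheme to the hotplug model at no cost [8]. Reed–Muller codes do the same for the Yu–Maddah-Ali–Avestimehr and interference elimination schemes [9]. These results suggest that every linear scheme might embed in this way.

**This paper shows that, for binary SLFR, offline users cause a loss that no linear placement can remove, whatever the delivery.** The proof has two ingredients. The first is a new optimal scheme without offline users, which exploits the additivity of squaring in characteristic two. The second is a converse that compares the deliveries for different active sets. A further construction shows that the resulting memory threshold is exact for one offline user.

The separation is proved for three active users and two files, without privacy, for schemes with at least one linear phase. It does not settle the question for single file retrieval, or for schemes that are nonlinear in both phases.

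Section II gives the model and the known results that we use. Section III states the main results. Section IV proves the separation, and Section V gives an example. Section VI concludes the paper. The remaining proofs are in the Appendix.

## II. Problem Formulation and Known Results

### A. Notation Convention

We write $[n]=\{1,\dots,n\}$. Entropies are in base $q$. For a subspace $V$, the coset of $F$ is written $F \bmod V$. For $u\in\mathbb F_q^N$ and a vector $s$, we let $u\otimes s=(u_1s,\dots,u_Ns)$, and we extend this notation to subspaces. The rank of a list of linear maps with a common domain is the rank of their stacked matrix.

### B. Problem Formulation

We use the $(K,K',N)$ model of [6], with $N\ge2$. The library $F=(F_1,\dots,F_N)$ consists of independent uniform files in $\mathbb F_q^B$. User $j\in[K]$ has independent local randomness $\tau_j$, shared with the server. Its cache $Z_j\in\mathbb F_q^{MB}$ is a function of $(F,\tau_j)$.

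A set $\mathcal I$ of $K'$ users then becomes active. User $j\in\mathcal I$ sends $d_j\in\mathbb F_q^N$ and wants $\langle d_j,F\rangle=\sum_n d_{j,n}F_n$. The server broadcasts $X\in\mathbb F_q^{RB}$, a function of $(\mathcal I,d_{\mathcal I},F,\tau_{[K]})$. For every active set and all demands we require

$$H(\langle d_j,F\rangle\mid X,d_j,Z_j)=0,\qquad j\in\mathcal I. \tag{1}$$

A scheme is *private* (against colluding users [10]) if, for every $\mathcal I$ and independent demands of full support,

$$I(d_{\mathcal I\setminus\mathcal B};X,d_{\mathcal B},Z_{\mathcal B}\mid F)=0,\qquad \emptyset\ne\mathcal B\subseteq\mathcal I. \tag{2}$$

Privacy is imposed only where stated. A pair $(M,R)$ is achievable if it is a limit of the pairs of valid schemes. Unlike [6], we keep the demand field $\mathbb F_q$ fixed. Schemes may still code over its extensions.

The *placement is linear* if $Z_j$ is an affine function of $F$ for each value of $\tau_j$. Coding across files is allowed. We write $G_j$ for the linear part, and $G_j(u)$ for the map $s\mapsto G_j(u\otimes s)$. The *delivery is linear* if $X$ is affine in $F$ for each value of $(\mathcal I,d_{\mathcal I},\tau_{[K]})$.

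### C. Known Results and the Cut-Set Threshold

By (1), every demanded vector $c$ satisfies

$$H(\langle c,F\rangle\mid X)\le MB. \tag{3}$$

If the scheme is private and $K'\ge2$, then (2) for two different singletons $\mathcal B$ shows that the law of $(F,X)$ does not depend on the demands. In that case (3) holds for every $c$. Hence, if $K'\ge N$, or with privacy and $K'\ge2$, we have the known cut-set bound [1], [10]

$$R\ge N(1-M). \tag{4}$$

Let $\theta(K,K',N,q)$ be the largest $M\le1$ for which $(M,N(1-M))$ is achievable with linear placement. Let $\theta_{\rm p}$ be the same quantity with privacy. By memory sharing with $(0,N)$, the optimal load among all schemes is $N(1-M)$ up to the threshold. Beyond it, linear placement needs a strictly larger load.

Tian [11] proved that the optimal load for single file retrieval with $(K,K',N)=(3,3,2)$ is

$$\max\{2-2M,\ 5/3-M,\ 1-M/2\}. \tag{5}$$

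For single file retrieval, (5) is achievable for every $K\ge3$ [8]. For SLFR with $K=3$, the corner point $(4/3,1/3)$ is achievable [2].

## III. Main Results

**Theorem 1 (Penalty of offline users).** *Let $(K',N,q)=(3,2,2)$, without privacy, and write $\theta_K=\theta(K,3,2,2)$.*

*(a) We have*

$$\theta_3=\frac13,\qquad \theta_4=\frac27,\qquad \frac14<\frac{243}{971}\le\theta_K\le\frac5{18}\quad\text{for all }K\ge5.$$

*(b) With linear placement and arbitrary delivery, every achievable pair satisfies*

$$3M+2R\ge\frac{26}{7}\quad\text{if }K\ge4,\qquad 3M+2R\ge\frac{67}{18}\quad\text{if }K\ge5.$$

*(c) Part (a) also holds when the threshold is defined with linear delivery and arbitrary placement.*

**Remark 1.** Since $(1/3,4/3)$ is achievable, (5) is the optimal binary SLFR load for $K=3$ among all schemes. At $M=1/3$, one offline user raises the best load under linear placement from $4/3$ to at least $19/14$. At $M=2/7$, the first offline user is free and the second is not. In particular, no general lossless embedding of linear SLFR schemes into linear hotplug schemes exists. □

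**Theorem 2 (Thresholds that do not depend on $K$).** *Let $K\ge K'\ge2$. For every $q$,*

$$\theta_{\rm p}(K,K',N,q)=\frac1{K'(N-1)+1}.$$

*Without privacy, $\theta$ has the same value if $K'\ge N+2$, or if $K'=N+1$ and $q\ge3$.*

**Theorem 3 (The binary exception).** *For every $N\ge2$,*

$$\theta(N+1,N+1,N,2)=\frac1{N^2-1}.$$

**Remark 2.** For $K'>N$, the threshold can therefore depend on $K$ only when $q=2$, $K'=N+1$ and privacy is not required. It then lies between $1/N^2$ and $1/(N^2-1)$. In the system of Theorem 1, privacy lowers the threshold to $1/4$, which is below $\theta_K$ for every $K$. □

**Remark 3.** The memory size in Theorem 2 appears in the private single file scheme of Namboodiri and Rajan [12]; see [7] for the hotplug extension of such virtual-user schemes. Our scheme serves all SLFR demands at that size. It masks the demands with cached keys, following the idea of [10]. □

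Theorems 2 and 3 are proved in the Appendix.

## IV. Proof of Theorem 1

The nonzero demands are $F_1$, $F_2$ and $F_1+F_2$. Each demand vector is orthogonal to one nonzero *direction*, namely $(0,1)$, $(1,0)$ and $(1,1)$, respectively. For a linear placement, let $\alpha_j,\beta_j,\gamma_j$ be the maps $G_j(u)$ for these three directions. Then

$$G_jF=\beta_jF_1+\alpha_jF_2,\qquad \alpha_j+\beta_j+\gamma_j=0. \tag{6}$$

A *triple* $ijk$ is an ordered list of three distinct users, who demand $F_1$, $F_2$ and $F_1+F_2$ in this order. Put

$$\mathcal K_{ijk}=\ker\alpha_i\cap\ker\beta_j\cap\ker\gamma_k.$$

The other six maps of these three users are the *useful maps* of the triple. A family of maps with $\alpha_j+\beta_j+\gamma_j=0$ has *level* $g$ if, for every triple, every useful map has rank at least $g$ on $\mathcal K_{ijk}$.

### A. Converse

Without privacy we may fix the local randomness. For a given triple, $D_j$ denotes the function demanded by user $j$, and $u_j$ its direction. Put $m=MB$.

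**Lemma 1.** *A valid linear placement has level $(4-3M-2R)B$.*

*Proof.* Fix a triple $ijk$ and its signal $X$. For a subspace $V$ of libraries let $h(V)=H(F\mid X,F\bmod V)$. Submodularity of entropy gives

$$h(V)+h(V')\le h(V+V')+h(V\cap V').$$

Also $h(0)=0$ and $h(V)\le y$, where $y=H(F\mid X)\ge(2-R)B$.

The kernel of $F\mapsto(D_i,G_iF)$ is $V_i=u_i\otimes\ker G_i(u_i)$. By (1), $h(V_i)=H(F\mid X,Z_i)\ge y-m$. The same holds for $j$ and $k$. Since $u_j,u_k$ are independent and $u_i=u_j+u_k$,

$$V_j\cap V_k=0,\qquad V_i\cap(V_j+V_k)=u_i\otimes\mathcal K_{ijk}.$$

Two applications of the inequality for $h$ give $h(u_i\otimes\mathcal K_{ijk})\ge3(y-m)-y=2y-3m$.

Given $F\bmod(u_i\otimes\mathcal K_{ijk})$, the library is determined by $D_j$, and hence by $(X,Z_j)$. Under the same conditioning, $Z_j$ lies in a known coset of $G_j(u_i)\mathcal K_{ijk}$. This subspace therefore has dimension at least $2y-3m\ge(4-3M-2R)B$. The argument applies to every ordered pair of the three users, which covers all six useful maps. ∎

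**Lemma 2.** *Suppose the delivery is linear and the placement is arbitrary. Put $\varepsilon=(2M+R-2)B\ge0$. Then some family of linear maps on $\mathbb F_2^B$ has level $m-(2+3K^2)\varepsilon$.*

*Proof.* Fix a triple $\pi$, and let $Y$ be the kernel of the linear part of its signal. Then $\dim Y\ge2m-\varepsilon$. For an active user $j$, put $S_j=\{s:u_j\otimes s\in Y\}$. By (3),

$$H(D_j\mid X)=\dim Y-\dim S_j\le m.$$

Any two of the demanded functions determine $F$. Hence $H(D_j\mid X)\ge m-\varepsilon$, and (1) gives $H(Z_j\mid X,D_j)\le\varepsilon$.

Let $x_\pi$ be the intersection of the three spaces $S_j$. It is isomorphic to the kernel of the sum map $\bigoplus_j(u_j\otimes S_j)\to Y$. Therefore

$$\dim x_\pi\ge2\dim Y-3m\ge m-2\varepsilon.$$

Let $r_j(V)=H(Z_j\mid F\bmod V)$. This function is nondecreasing in $V$, and $r_j(u_j\otimes x_\pi)\le\varepsilon$. It is also subadditive. Indeed, let $U,U',W$ be $F$ modulo $V,V',V+V'$. Then $U$ and $U'$ are independent given $W$, so

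$$r_j(V+V')=r_j(V)+I(Z_j;U\mid W)\le r_j(V)+I(Z_j;U\mid U')\le r_j(V)+r_j(V').$$

Let $\mathcal N_j$ be the sum of the spaces $u_j\otimes x_\pi$ over all triples $\pi$ containing $j$, where $u_j$ depends on $\pi$. Then $r_j(\mathcal N_j)\le3K^2\varepsilon$. Define $\tilde G_j(u)s=(u\otimes s)\bmod\mathcal N_j$. For each such triple, $\tilde G_j(u_j)$ vanishes on $x_\pi$.

For a direction $u\ne u_j$, let $V=\mathcal N_j\cap(u\otimes x_\pi)\subseteq Y$. The coset $F\bmod V$ determines $X$. Together with $Z_j$ it determines $D_j$, and then $F$. Hence $\dim V\le r_j(V)\le3K^2\varepsilon$. Thus $\tilde G_j(u)$ has the claimed rank on $x_\pi$. ∎

The next lemma is where the offline users enter.

**Lemma 3.** *Suppose a family on a space of dimension $B$ has level $g$. Then $B\ge3g$ if $K\ge3$, $B\ge7g/2$ if $K\ge4$, and $B\ge18g/5$ if $K\ge5$.*

*Proof.* We may assume that $g$ is a positive integer. Extend scalars to an infinite field, which preserves ranks. For each triple, choose a generic $g$-dimensional subspace $x_{ijk}\subseteq\mathcal K_{ijk}$. All six useful maps are injective on it. Consequently,

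$$x_\pi\cap x_{\pi'}=0\quad\text{if some user occurs in different positions in }\pi\text{ and }\pi', \tag{7}$$

because one map of that user vanishes on $x_\pi$ and is injective on $x_{\pi'}$.

*Three users.* Put $\delta=B-3g$. The map $\alpha_i$ has rank at least $g$. The map $\beta_j$ is injective on $x_{ikj}\subseteq\ker\alpha_i$. Hence

$$\dim(\ker\alpha_i\cap\ker\beta_j)\le B-2g=g+\delta. \tag{8}$$

This space contains $x_{ijk}$, so $\delta\ge0$. By symmetry, (8) holds for any two of the letters $\alpha,\beta,\gamma$.

*Four users.* Call two triples *neighbors* if they differ in exactly one position. Their subspaces lie in a common space of the form (8). Let $\iota$ be the least dimension of $x_\pi\cap x_{\pi'}$ over all neighbors. Then

$$\iota\ge2g-(g+\delta)=g-\delta. \tag{9}$$

By (7), the subspaces $x_{123}\cap x_{124}$ and $x_{123}\cap x_{143}$ of $x_{123}$ meet trivially. Thus $2\iota\le g$, and (9) gives $\delta\ge g/2$.

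*Five users.* Relabel the users and the letters so that $\dim(x_{123}\cap x_{124})=\iota$. Put

$$P=\ker\alpha_1\cap\ker\beta_2,\qquad S=\{s\in P:\beta_5s\in\gamma_5P\}.$$

On $x_{125}\subseteq P$, the map $\gamma_5$ vanishes and $\beta_5$ is injective. So $\dim\gamma_5P\le\delta$ and $\dim\beta_5P\ge g$. The map $s\mapsto\beta_5s\bmod\gamma_5P$ therefore has rank at least $g-\delta$ on $P$. Its kernel is $S$, so (8) gives $\dim S\le2\delta$.

By (6), $S$ contains every vector of $P$ that is killed by $\alpha_5$ or by $\beta_5$. For $k\in\{3,4\}$ it follows from (7) that

$$S\cap x_{12k}\ \supseteq\ (x_{12k}\cap x_{52k})\oplus(x_{12k}\cap x_{15k}).$$

So $S\cap x_{123}$ and $S\cap x_{124}$ each have dimension at least $2\iota$. Their intersection has dimension at most $\iota$. Therefore

$$2\delta\ge\dim S\ge3\iota\ge3(g-\delta),$$

which gives $\delta\ge3g/5$. ∎

Lemmas 1 and 3 prove part (b). For a sequence of schemes approaching $(M,2-2M)$, Lemmas 1 and 2 each give level $MB-o(B)$. Lemma 3 then gives all the upper bounds in (a) and (c).

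### B. Achievability

All our schemes are linear in both phases, so they serve for both (a) and (c). They use the following delivery rule. Suppose a subspace $Y$ of libraries satisfies

$$y\in Y,\ \ G_jy=0\quad\Longrightarrow\quad\langle d_j,y\rangle=0,\qquad j\in\mathcal I. \tag{10}$$

The server sends $F\bmod Y$ and a header identifying $Y$. Two libraries consistent with $(X,Z_j)$ then have the same demanded function, so user $j$ decodes. Repeating the scheme over many blocks makes the header negligible. A zero demand is replaced by a fixed nonzero one.

**Lemma 4.** *Let $\alpha_j,\beta_j,\gamma_j$, $j\in[K]$, be $m\times n$ matrices over a finite field of characteristic two, with $\alpha_j+\beta_j+\gamma_j=0$. Let $L\ge3m$. Suppose that, for every triple $ijk$:*

1. *appending any useful map to $(\alpha_i,\beta_j,\gamma_k)$ raises the rank by $m$;*
2. *each of $(\alpha_i,\alpha_j,\alpha_k)$, $(\beta_i,\beta_j,\beta_k)$ and $(\gamma_i,\gamma_j,\gamma_k)$ has rank $3m$;*
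3. *$(\alpha_i,\beta_j,\gamma_k)$ has rank at most $L-m$.*

*Then $(m/L,\,2-2m/L)$ is achievable with both phases linear.*

*Proof.* *File Partition.* Every stacked matrix in conditions 1–3 has rank at most $L$. Right multiplication by a generic $n\times L$ matrix preserves all these ranks. This requires only finitely many nonzero polynomials not to vanish, so such a matrix exists over a large enough extension $\mathbb F_Q$. We may thus take $n=L$, and split each file into $L$ symbols of $\mathbb F_Q$.

*Cache Placement.* User $j$ stores the $m$ symbols $\beta_jF_1+\alpha_jF_2$.

*Delivery Phase.* Suppose first that the three demands are distinct. By condition 1, every useful map has rank $m$ on $\mathcal K_{ijk}$. For large $Q$, choose an $m$-dimensional $x\subseteq\mathcal K_{ijk}$ on which all of them are injective. Take $Y=x\times x$. On $Y$, each active cache is a useful map applied to the demanded function, so (10) holds.

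Suppose next that users $i,j$ have direction $u$ and user $k$ has direction $u'\ne u$. By condition 2 there are $m$-dimensional subspaces $x,x'$ such that:

- $G_i(u)$ and $G_j(u)$ vanish on $x$, and $G_k(u)$ is injective on it;
- $G_k(u')$ vanishes on $x'$, and $G_i(u')$ and $G_j(u')$ are injective on it.

Then $Y=(u\otimes x)\oplus(u'\otimes x')$ satisfies (10).

In both cases $2L-2m$ symbols are sent. If all demands agree, sending the demanded function takes $L\le2L-2m$ symbols. ∎

Below, $\mathbb F_4=\{0,1,\omega,\omega^2\}$.

**Case $K=3$.** For $s=(s_0,s_1,s_2)\in\mathbb F_4^3$, put $s_3=s_1+s_2$. Let $\alpha_j,\beta_j,\gamma_j$ be the functionals

$$s\mapsto t\,s_j+t^2s_0,\qquad t=1,\omega,\omega^2. \tag{11}$$

They sum to zero. For a triple, let $t_j$ be the value assigned to user $j$. The common kernel is given by $s_j=t_js_0$ for all $j\in[3]$. It is a line, because $t_1+t_2+t_3=0$. On this line a useful map equals $t(t+t_j)s_0$, with $t(t+t_j)\neq 0$. This gives conditions 1 and 3 with $m=1$ and $L=3$.

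If $s_j=ts_0$ for all three users and one nonzero $t$, then summing gives $s_0=0$, and so $s=0$. This is condition 2. Hence $\theta_3\ge1/3$.

**Case $K=4$.** Label the users by the distinct elements $\xi_j$ of $\mathbb F_4$. View $\mathbb F_4^2$ as the space of binary rows of length four. For $\rho\in\{\omega,\omega^2\}$, define a block with one row per map:

$$\alpha_j=(1,\xi_j),\qquad\beta_j=\rho\,(1,\xi_j),\qquad\gamma_j=\rho^2(1,\xi_j).$$

Three distinct vectors with the same nonzero first coordinate are independent over $\mathbb F_2$. This gives condition 2.

For condition 1, suppose that $\beta_i$ or $\gamma_i$ is in the binary span of $\alpha_i,\beta_j,\gamma_k$. Then one of $\beta_j$, $\gamma_k$ and $\beta_j+\gamma_k$ belongs to $\{\beta_i,\gamma_i\}$. The first two are not multiples of $(1,\xi_i)$, and the third has first coordinate $1$. So this is impossible. The same argument applies to users $j$ and $k$.

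Finally, $\alpha_i,\beta_j,\gamma_k$ are distinct and nonzero, and

$$\alpha_i+\beta_j+\gamma_k=\big(0,\ \rho(\xi_i+\xi_j)+\rho^2(\xi_i+\xi_k)\big).$$

Their binary rank is two if $(\xi_i+\xi_j)/(\xi_i+\xi_k)=\rho$, and three otherwise. This ratio is always $\omega$ or $\omega^2$. So the direct sum of the two blocks has $m=2$, and every triple has rank five. Lemma 4 with $L=7$ gives $\theta_4\ge2/7$.

**General $K$.** Over a large field $\mathbb F_Q$ of characteristic two, choose $v_1,\dots,v_K\in\mathbb F_Q^3$ with any three independent. Let $w_1,w_2,w_3$ be the nonzero vectors of $\mathbb F_2^2$. We build one block, with nine rows per map, for each coloring $\chi:[K]\to[3]$.

If $\chi(j)=r$, let $T_j\subset(\mathbb F_Q^3)^{\otimes3}\otimes\mathbb F_Q^2$ be the nine-dimensional space of tensors with $v_j$ in slot $r$ and $w_r$ in the last slot. The rows of the $r$-th map of user $j$ are a basis of $T_j$. A second map reads nine new coordinates that no other user reads. The third map is their sum.

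The spaces $T_i,T_j,T_k$ are independent unless their colors are all different. In that case they have a single dependency up to scaling. It comes from the product of $v_i,v_j,v_k$ in their slots, and it involves all three spaces.

The new coordinates cannot occur in any dependency. This gives condition 2. It also shows that $(\alpha_i,\beta_j,\gamma_k)$, with one useful map appended, has a row dependency only if $(\chi(i),\chi(j),\chi(k))=(1,2,3)$. That dependency is already present before appending, which gives condition 1.

Each triple thus has rank $26$ in a fraction $1/27$ of the blocks, and rank $27$ in the others. For the direct sum of all blocks, Lemma 4 gives

$$\theta_K\ge\frac{9}{36-1/27}=\frac{243}{971}.$$

This completes the proof of Theorem 1. ∎

## V. Example for $(K,K',N)=(3,3,2)$

*File Partition.* Write $F_1=(a_0,a_1,a_2)$ and $F_2=(b_0,b_1,b_2)$ over $\mathbb F_4$. Put $a_3=a_1+a_2$ and $b_3=b_1+b_2$.

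*Cache Placement.* By (11), user $j$ stores $Z_j=\omega a_j+\omega^2a_0+b_j+b_0$.

*Delivery Phase.* For the demands $(F_1,F_2,F_1+F_2)$, the server sends

$$a_1+a_0,\qquad a_2+\omega a_0,\qquad b_1+b_0,\qquad b_2+\omega b_0.$$

Modulo these symbols, the three caches equal $a_0$, $\omega^2b_0$ and $\omega(a_0+b_0)$. Each user thus obtains the one symbol that it lacks.

For the demands $(F_1,F_1,F_2)$, the server sends $a_0$, $a_3$, $b_1+b_0$ and $b_2+b_0$. The caches then reveal $a_1$, $a_2$ and $b_0$, respectively. In both cases $(M,R)=(1/3,4/3)$.

*Why a fourth user cannot join.* At this point $\delta=0$ in Lemma 3, so two active users already determine the subspace $x_{ijk}$. With a fourth user we would have $x_{124}=x_{123}=x_{143}$. User 4 would then decode both $F_1+F_2$ and $F_2$ from the same four transmitted symbols and one cached symbol. This is impossible, since the library has six symbols.

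## VI. Conclusion

For binary SLFR with three active users and two files, offline users strictly raise the optimal load of schemes with a linear phase. The cut-set threshold drops with the first offline user and again with the second. With privacy against colluding users, the linear-placement threshold does not depend on $K$. Open questions include the value of $\theta_K$ for $K\ge5$, and whether the scheme of Theorem 3 also loses to offline users when $N\ge3$. It also remains open whether a penalty exists for fully nonlinear schemes or for single file demands.

## Appendix A. Achievability for Theorems 2 and 3

Let $\mathbb F_Q$ contain $\mathbb F_{q^N}$, with $Q\ge K$. Choose $p_1=1,p_2,\dots,p_N\in\mathbb F_Q$ independent over $\mathbb F_q$. For $y\in\mathbb F_Q^N$ put $p(y)=\sum_np_ny_n$. Then $p(d)\ne0$ for every nonzero $d\in\mathbb F_q^N$.

### A. Theorem 2

*File Partition.* View each file as an element of $E=\mathbb F_Q\oplus\mathbb F_Q^{(N-1)\times K'}$, which has dimension $L=K'(N-1)+1$. Choose $v_1,\dots,v_K\in\mathbb F_Q^{K'}$ with any $K'$ independent. For $(s,\Gamma)\in E$, let $y_j(s,\Gamma)$ be the vector of $\mathbb F_Q^N$ with $p(y_j)=s$ and last $N-1$ coordinates $\Gamma v_j$. For any active set, $(y_j)_{j\in\mathcal I}$ maps $E$ bijectively onto the tuples with a common value of $p$.

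*Cache Placement.* The key $\tau_j$ is a uniform matrix $P_j\in GL_N(\mathbb F_q)$. User $j$ stores $P_j$ once, and in each block the symbol $\sum_n\big(P_j^{-1}y_j(F_n)\big)_n$.

*Delivery Phase.* After replacing zero demands, put $\tilde d_j=P_jd_j$. Let $x\in E$ be the vector with $y_j(x)=\tilde d_j/p(\tilde d_j)$ for all $j\in\mathcal I$. The server sends $\mathcal I$, $\tilde d_{\mathcal I}$, and every file modulo the line through $x$. Here $Y=\mathbb F_Q^N\otimes x$ and $G_j(u\otimes x)=(d_j\cdot u)/p(\tilde d_j)$, so (10) holds. This achieves $(1/L,\,N(1-1/L))$.

*Proof of Privacy.* The vectors $\tilde d_j$, $j\in\mathcal I\setminus\mathcal B$, are uniform nonzero vectors, jointly independent of $(F,d_{\mathcal I},P_{\mathcal B})$. The view of $\mathcal B$ is a function of these vectors and of $(F,d_{\mathcal B},P_{\mathcal B})$. This gives (2).

### B. Theorem 3

*File Partition.* Let $q=2$ and $K=K'=N+1$. Put $p'(y)=\sum_np_n^2y_n$, so that $p'(d)=p(d)^2$ for binary $d$. For independent binary vectors $e,e'$,

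$$p(e)p'(e')+p(e')p'(e)=p(e)\,p(e')\,p(e+e')\ne0. \tag{12}$$

In particular, $p$ and $p'$ are independent. View each file as an element of

$$E=\Big\{(y_1,\dots,y_{N+1})\in(\mathbb F_Q^N)^{N+1}:\ p(y_1)=\dots=p(y_{N+1}),\ \ \sum_jp'(y_j)=0\Big\},$$

which has dimension $L=N^2-1$.

*Cache Placement.* User $j$ stores $\sum_n(y_j(F_n))_n$. Thus $G_j(u\otimes x)=u\cdot y_j(x)$.

*Delivery Phase.* If the demands have rank below $N$, send a basis of the demanded functions. The load is at most $N-1\le N(1-1/L)$.

Otherwise the demands have a unique dependency $\sum_{j\in\mathcal C}d_j=0$. Partition the users into $\mathcal C$ and singletons. For a part $\mathcal J$, let $W_{\mathcal J}$ be the $\mathbb F_Q$-span of the demands outside it. Then $\mathbb F_Q^N=\bigoplus_{\mathcal J}W_{\mathcal J}^\perp$. It suffices to find, for each part, a vector $x_{\mathcal J}=(y_j)\in E$ with

$$y_j\in\lambda_jd_j+W_{\mathcal J},\ \ \lambda_j\ne0\quad(j\in\mathcal J),\qquad\quad y_j\in W_{\mathcal J}\quad(j\notin\mathcal J).$$

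Indeed, $Y=\bigoplus_{\mathcal J}W_{\mathcal J}^\perp\otimes x_{\mathcal J}$ then has dimension $N$. On an element with components $u_{\mathcal J}\otimes x_{\mathcal J}$, user $j\in\mathcal J$ has cache value $\lambda_j(d_j\cdot u_{\mathcal J})$ and demanded value $(d_j\cdot u_{\mathcal J})x_{\mathcal J}$. So (10) holds, and the load is $N(1-1/L)$.

There are four cases.

- **$W_{\mathcal J}=0$.** All the demands sum to zero. Take $y_j=d_j/p(d_j)$. Then $p(y_j)=1$ and $\sum_jp'(y_j)=\sum_jp(d_j)=0$.
- **$\dim W_{\mathcal J}\ge2$.** By (12), $(p,p')$ maps $W_{\mathcal J}$ onto $\mathbb F_Q^2$. Take $\lambda_j=1$ and choose every $y_j$ with $p(y_j)=p'(y_j)=0$.
- **$W_{\mathcal J}$ is spanned by one demand $e$, and $|\mathcal J|\ge2$.** Take $y_j=0$ outside $\mathcal J$, and $y_j=\lambda_j(d_j+p(d_j)e/p(e))$ inside. Then $p(y_j)=0$, and $p'(y_j)=\lambda_jp(d_j)p(d_j+e)$ for $j\in\mathcal J$. The coefficients of the $\lambda_j$ are nonzero. Since $Q>2$, nonzero $\lambda_j$ can be chosen to make the sum zero.
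- **$W_{\mathcal J}$ is spanned by one demand $e$, and $\mathcal J=\{j\}$.** Then $N=2$. Give both other users the vector $e/p(e)$. Choose $y_j$ with $(p(y_j),p'(y_j))=(1,0)$. This vector is outside $W_{\mathcal J}$, because $p'(e)\neq0$.

## Appendix B. Converse for Theorems 2 and 3

Fix the active set $[K']$ and a scheme with linear placement. Put $m=MB$ and $\varepsilon=(NM+R-N)B\ge0$.

A *frame* is a list of $N+1$ vectors of $\mathbb F_q^N$, any $N$ of which are independent. Call a tuple $d$ of nonzero demands *good* if it contains a frame or the scheme is private. In either case, (3) holds for the demands and for all vectors of some frame.

For subspaces $V_j\subseteq\mathbb F_q^N$, $j\in[K']$, define

$$\mathcal K(V)=\bigcap_j\ \bigcap_{u\in V_j^\perp}\ker G_j(u).$$

Write $\mathcal K(d)$ when each $V_j$ is spanned by $d_j$. Let $\rho_j(d)$ be the rank of $G_j(u)$ on $\mathcal K(d)$, for any $u$ with $d_j\cdot u\ne0$. It does not depend on the choice of $u$. Expectations below are over $\tau_{[K]}$.

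**Lemma 5.** *If $d$ is good, then $\mathbb E\rho_j(d)\ge m-(1+3K'N^2)\varepsilon$ for every active $j$.*

*Proof.* All entropies are conditioned on $(X,\tau_{[K]})$, so $H(F)\ge Nm-\varepsilon$. Take any basis $c_1,\dots,c_N$ drawn from the demands and the frame, and put $D_n=\langle c_n,F\rangle$. Write $D_{-n}$ for all these variables except $D_n$. By (3),

$$H(D_n)\ge m-\varepsilon,\qquad I(D_n;D_{-n})\le\varepsilon. \tag{13}$$

Choose $c_1=d_j$ and $c_2,\dots,c_N$ from the frame. Let $u_1,\dots,u_N$ be the dual basis, so that $G_jF=\sum_nG_j(u_n)D_n$. By (1) and (13), $H(Z_j\mid D_1)\le\varepsilon$. For $n\ge2$ and $\varphi=G_j(u_n)$, this gives

$$H(\varphi D_n)\le H(\varphi D_n\mid D_{-n})+\varepsilon=H(Z_j\mid D_{-n})+\varepsilon\le2\varepsilon.$$

The frame vectors other than $c_n$ form a basis in which every coordinate of $c_n$ is nonzero. Let $D'_1,\dots,D'_N$ be the corresponding functions of $F$. By (13) for this basis,

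$$H(\varphi D'_\ell)\le H(\varphi D'_\ell\mid D'_{-\ell})+\varepsilon=H(\varphi D_n\mid D'_{-\ell})+\varepsilon\le3\varepsilon.$$

Hence $H(\varphi F_1,\dots,\varphi F_N)\le3N\varepsilon$.

Over all users there are $K'(N-1)$ such maps $\varphi$, and their common kernel is $\mathcal K(d)$. So the files modulo $\mathcal K(d)$ have joint entropy at most $3K'N^2\varepsilon$. Given them, $Z_j$ lies in a known coset of dimension $\rho_j(d)$. Since $H(Z_j)\ge H(\langle d_j,F\rangle)\ge m-\varepsilon$, the lemma follows. ∎

Let $g$ be the lower bound in Lemma 5. Suppose that $d$ is good, that $d_i\in V_i$ for all $i\ne j$, and that $d_j\notin V_j$. Form $V'$ by adding $d_j$ to $V_j$, and call this a *step*. Choose $u\in V_j^\perp$ with $d_j\cdot u\ne0$. The map $G_j(u)$ vanishes on $\mathcal K(V)$ and has rank $\rho_j(d)$ on $\mathcal K(d)$. Both spaces lie in $\mathcal K(V')$. Thus each step raises $\mathbb E\dim\mathcal K(V)$ by at least $g$.

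Start from the lines spanned by a good tuple $d^*$, for which $\mathbb E\dim\mathcal K(d^*)\ge g$. If steps bring every $V_j$ to $\mathbb F_q^N$, then there are $K'(N-1)$ of them, and

$$B\ge\big(K'(N-1)+1\big)\,g. \tag{14}$$

With privacy every tuple of nonzero demands is good, so (14) holds. Without privacy, let $d_1^*,\dots,d_{N+1}^*$ be a frame. First fill the spaces $V_j$ with $j>N+1$, by changing only entry $j$ of $d^*$. Three cases remain.

- **$K'\ge N+2$.** For $j\le N+1$, assign $d_j^*$ to user $N+2$ and any nonzero demand to user $j$. These tuples are good and fill $V_j$. So (14) holds.
- **$q\ge3$.** For $j\le N+1$, replace $d_j^*$ by any vector whose coordinates in the other $N$ frame vectors are all nonzero. Such vectors span $\mathbb F_q^N$. So (14) holds.
- **$q=2$ and $K'=N+1$.** Here a tuple is a frame exactly when it spans $\mathbb F_2^N$ and sums to zero. First add $d_3^*$ to $V_1$, without counting a step. Then use the following frames in order, skipping those that add nothing.
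  1. For $j\notin\{1,3\}$, add $d_3^*$ to entries $1$ and $j$ of $d^*$. Now every $V_j$ contains $d_3^*$.
  2. For $j\ne3$, swap entries $3$ and $j$ of $d^*$. This fills $V_3$.
  3. For $j\ne3$ and $i\notin\{3,j\}$, add $d_i^*$ to entries $3$ and $j$ of $d^*$. This fills $V_j$.

  Every enlargement except the first is a step. Hence $B\ge K'(N-1)g=(N^2-1)g$.

For schemes approaching $(M,N(1-M))$ we have $\varepsilon=o(B)$, and so $g=MB-o(B)$. This gives the upper bounds in Theorems 2 and 3. ∎
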